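\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{listings}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{result}{Result}

\newcommand{\var}[1]{\textup{\texttt{#1}}}
\newcommand{\swcopy}{\var{swcopy}}
\newcommand{\dest}{\var{Destination}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\pub}{\mathrm{pub}}
\newcommand{\look}{\mathrm{look}}

\begin{document}

\title{Consensus from Atomic Copy: Polylogarithmic Time\\
using only Registers and Single-Writer Copy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blelloch and Wei built single-writer atomic copy from CAS in constant time, and
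remarked that it has infinite consensus number. We ask how quickly it can do
the work of CAS in return. The consensus protocol behind their remark takes
$\Theta(P)$ steps for $P$ processes. This seems hard to avoid, because a copy
leaves a trace only in an object that belongs to the copier.

We show that polylogarithmic time is sufficient and necessary. From
multi-writer registers and single-writer copy, we obtain deterministic wait-free
consensus in which each process takes $O(\log^3 P\log\log P)$ shared memory
steps in the worst case. The algorithm consults a fixed table whose existence we
prove by a counting argument. We also prove that every deterministic wait-free
algorithm needs $\Omega(\sqrt{\log P})$ steps, provided that each destination of
a copy has a fixed owner.

The upper bound is not special to copying. Consider any deterministic readable
object types that all processes access alike and that can be initialized to any
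state. If they solve wait-free consensus for $P$ processes at all, then with
registers they solve it in $O(\log^3 P\log\log P)$ steps. The general
construction known so far can take $\Theta(P)$ steps. Finally, we show that the
speedup does not extend to long-lived objects. For an LL/SC object built from
registers and single-writer copy and limited to $N$ SC operations, the optimal
worst-case time of LL is $\Theta(\min(\log N,P))$.
\end{abstract}

\section{Introduction}

The consensus number of a primitive tells us which objects can be built from it
in a wait-free manner~\cite{herlihy}. It does not tell us how long their
operations take. With Compare-and-Swap (CAS), any number of processes agree in
one step each. For other primitives at the top of the hierarchy, the known
protocols admit one process at a time, and their running time is linear in the
number $P$ of processes.

Single-Writer Copy (\swcopy), introduced by Blelloch and Wei~\cite{bw}, is such
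a primitive. In one atomic step, it transfers the contents of a memory location
to a \dest{} object. Everyone can read that object, but only its owner can
change it. Blelloch and Wei implement \swcopy{} from CAS in constant time and
use it, together with CAS, to implement Load-Link/Store-Conditional (LL/SC).
They also point out that Herlihy's protocol for memory-to-memory move works with
\swcopy. In principle, then, their reductions can be reversed. This paper is
about the cost of reversing them.

There is a good reason to expect a linear cost. A process wins a race by copying
a register before someone overwrites it, and the only evidence of the win is in
its own \dest{} object. To rule out $m$ possible winners, someone has to inspect
$m$ objects, and a wait-free process cannot count on anybody's help.
Nevertheless, the cost turns out to be exponentially smaller.

In the results below, all algorithms are deterministic and wait-free, registers
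are multi-writer, and each \dest{} object has a fixed owner. Time is the
worst-case number of shared memory steps that one process takes in one
operation.

\begin{result}[Consensus from Atomic Copy]\label{res:upper}
Consensus on word-sized values among $P$ processes can be implemented with:
\begin{enumerate}
\item $O(\log^3 P\log\log P)$ time,
\item $O(P\log^3 P)$ space,
\item only read, write and \swcopy, on words of $O(\log P)$ bits.
\end{enumerate}
\end{result}

The space bound includes a read-only table that depends only on $P$. We do not
construct the table explicitly. With probability at least $1-1/P$, a random
table works for all inputs and all schedules simultaneously.

The idea is that a process gains something whether or not it gets help. The
processes share the job of inspecting the possible winners, and each does a
polylogarithmic amount of it. If many complete their share, most of the job is
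done. So only a few can complete their share and still find much of it left.
Those few start a new race, which is cheaper to inspect because it has fewer
contestants. In either case the remaining work halves.

Our second result shows that some power of $\log P$ is unavoidable, so the
complexity of the problem is $(\log P)^{\Theta(1)}$. We do not determine the
exponent.

\begin{result}[Consensus Lower Bound]\label{res:lower}
Binary consensus among $P$ processes from registers and \dest{} objects requires
$\Omega(\sqrt{\log P})$ time, even if there are infinitely many base objects of
unbounded size.
\end{result}

The algorithm uses \swcopy{} only to settle races between one process and
everybody else. We call such a race a \emph{duel}. Duels can be extracted from a
large class of consensus algorithms, however slow, and this gives a general
speedup theorem.

\begin{result}[Readable Types]\label{res:types}
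Let $\mathcal T$ be a set of deterministic readable types, where every process
may apply every operation and objects may be initialized to any state. If
objects of these types and registers solve consensus among $P$ processes, then
they solve it in $O(\log^3 P\log\log P)$ time. The hidden constant does not
depend on $\mathcal T$.
\end{result}

Consensus is a one-shot problem. For LL/SC, the cost depends on how long the
object is in use.

\begin{result}[LL/SC from Atomic Copy]\label{res:llsc}
Consider linearizable implementations, from registers and \dest{} objects, of an
LL/SC object that is shared by $P\ge2$ processes and receives at most $N\ge2$ SC
operations.
\begin{enumerate}
\item There is one in which LL and VL take $O(\min(\log N,P))$ time and SC takes
$O(\min(\log N,P)+\log^3P\log\log P)$ time.
\item In every one, LL takes at least $\min(\log_2N-1,\,P-1)$ time, even if the
object stores a single bit.
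\end{enumerate}
\end{result}

In particular, LL/SC with no limit on its use takes $\Theta(P)$ time. By the
construction in~\cite{bw}, so does at least one operation of a word that
supports read, write and CAS, in the sense of a lower bound: it needs
$\Omega(P)$ time.

Section~\ref{sec:duel} builds duels from \swcopy. Section~\ref{sec:cons} builds
consensus from duels (Results~\ref{res:upper} and~\ref{res:types}).
Section~\ref{sec:lower} proves Result~\ref{res:lower}, and
Section~\ref{sec:llsc} proves Result~\ref{res:llsc}.

\section{Related Work}

\textbf{Consensus from a given primitive.} Table~\ref{tab:results} compares our
bounds with earlier ones. In Herlihy's protocol for memory-to-memory
move~\cite{herlihy}, a process makes one copy and then accesses a linear number
of locations. Ruppert~\cite{ruppert} characterized the deterministic readable
types that solve consensus among $P$ processes. His construction splits the
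processes into two teams, lets each team agree recursively, and uses one object
to choose between the teams. The type dictates the split. If one team is always
a single process, the recursion has depth $P-1$. We use his two-team protocol
(Lemma~\ref{lem:teams}) and replace the recursion. We know of no earlier
sublinear bound for \swcopy{} or for readable types in general, and of no
earlier superconstant lower bound for consensus from \swcopy. Randomized
consensus from registers does not supply a sublinear bound either, since against
a strong adversary it needs $\Omega(P^2)$ expected steps in total~\cite{ac}.

Ellen et al.~\cite{egsz} compare instruction sets by the space that they need
for obstruction-free consensus. Khanchandani and Wattenhofer~\cite{kw} implement
CAS in constant time from two instructions that each have consensus number one.
Result~\ref{res:llsc} gives an example of the opposite kind.

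\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Source} & \textbf{Base objects besides registers} & \textbf{Time}\\
\hline
Herlihy~\cite{herlihy}, as noted in~\cite{bw} & \dest & $O(P)$\\
Ruppert~\cite{ruppert} & readable types that solve consensus & $O(P)$\\
\hline
Result~\ref{res:upper} & \dest & $O(\log^3P\log\log P)$\\
Result~\ref{res:lower} & \dest & $\Omega(\sqrt{\log P})$\\
Result~\ref{res:types} & readable types that solve consensus &
  $O(\log^3P\log\log P)$\\
\hline
\end{tabular}
\caption{Steps per process for deterministic wait-free consensus among $P$
processes. Readable types are as in Result~\ref{res:types}. The two new upper
bounds use a non-explicit table.}
\label{tab:results}
\end{table}

\textbf{Sharing work.} Dividing tasks among unreliable processes is the
Write-All problem~\cite{ks}. Anderson and Woll~\cite{aw} used random tables to
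obtain deterministic algorithms for it. Our tree of counters, and the rule of
descending to a child in proportion to its count, come from the To-Do Tree of
Alistarh, Bender, Gilbert and Guerraoui~\cite{abgg}. Its deterministic version
performs $m$ tasks with $p$ processes in $O(m+p\log^5m\log^2\max(m,p))$ total
steps. We need a different guarantee: when $O(k)$ tasks remain, any set of more
than $k/2$ processes must make substantial progress, even if $k$ is tiny
compared to $P$ and the other processes interfere. We therefore give our own
analysis. We also use the max registers of~\cite{aac} and the renaming networks
of~\cite{aacgg}.

\textbf{Lower bounds.} The proof of Result~\ref{res:lower} is a simulation in
the spirit of Borowsky and Gafni~\cite{bglr}. It orders writes by timestamps as
in~\cite{va}, and it follows Jayanti~\cite{jayanti} in scheduling simultaneous
copies so that information does not travel far. The lower bound in
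Result~\ref{res:llsc} adapts the perturbation argument of Jayanti, Tan and
Toueg~\cite{jtt}, in the restricted-use form of Aspnes et al.~\cite{acah}, to
\dest{} objects.

\section{Preliminaries}

There are $P$ asynchronous processes with ids $1,\dots,P$, any of which may
crash. A \emph{step} is one atomic operation on the base objects, and local
computation is free. A \emph{configuration} gives the states of all processes
and objects. An implementation is \emph{wait-free} if every operation finishes
in finitely many steps of its caller. It is \emph{linearizable}~\cite{hw} if
every operation can be taken to occur at one moment between its invocation and
its response.

A \emph{register} can be read and written by everyone. A \dest{} object $D$
initially holds $\bot$ and can be read by everyone. Its \emph{owner}, which is
fixed in advance, can also write it or call \var{$D$.swcopy(\&$X$)}, which
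atomically sets $D$ to the value of $X$. Our algorithms copy only from
registers. Our lower bounds also allow $X$ to be a \dest{} object. A type is
\emph{readable} if it has an operation that returns the whole state of an object
without changing it. Operations of a type act on a single object, so
Result~\ref{res:upper} is not a special case of Result~\ref{res:types}.

In \emph{consensus}, each process calls \var{propose} at most once. All calls
must return the same value, which must be the argument of a call that has
already begun. On an \emph{LL/SC} object, LL returns the current value. VL
reports whether no SC has succeeded since the caller's last LL. An SC succeeds
under the same condition, and then replaces the value. Each SC is preceded by
its own LL.

A \emph{max register} supports \var{writeMax}, and a \var{read} that returns the
largest value written so far. Aspnes, Attiya and Censor-Hillel~\cite{aac}
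implement a linearizable wait-free max register over any ordered set of $m$
values from $O(m)$ one-bit registers, with $O(\log m)$ time per operation.
Reversing the order gives a \emph{min register}. Since these objects are
linearizable, our proofs treat their operations as atomic.

\section{Duels from Atomic Copy}\label{sec:duel}

A duel lets one process race against all the others.

\begin{definition}
A \emph{duel} supports the operations \var{claim} and \var{block}, each of which
returns a process id or $\bot$. Each process invokes at most one operation, and
at most one process, not known in advance, invokes \var{claim}. The duel
guarantees that:
\begin{enumerate}
\item[(D1)] all operations return the same value, called the \emph{outcome};
\item[(D2)] an operation returns $q\ne\bot$ only if $q$ has already invoked
\var{claim};
\item[(D3)] an operation returns $\bot$ only if some process has already invoked
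\var{block}.
\end{enumerate}
\end{definition}

If the code in a later section brings a process back to a duel that it has
already used, the process reuses the outcome that it obtained the first time.

\subsection{Implementation of Duels}

The code is in Figure~\ref{fig:duel}. The claimer announces one of its \dest{}
objects and copies the register \var{door} into it. A blocker closes the door.
Both then check whether the copy found the door open.

\begin{figure}[ht]
\begin{lstlisting}
struct Duel {
  door = OPEN;  who = NULL;              // two registers
  claim() {
    d = an unused Destination owned by pid;
    who = <pid, d>;
    d.swcopy(&door);
    return outcome(); }
  block() { door = CLOSED; return outcome(); }
  outcome() {
    x = who;
    if (x != NULL && x.d.read() == OPEN) return x.pid;
    else return $\bot$; } };
\end{lstlisting}
\caption{A constant time duel, as executed by process \var{pid}.}
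\label{fig:duel}
\end{figure}

\subsection{Correctness Proof}

\begin{lemma}\label{lem:duel}
Figure~\ref{fig:duel} implements a duel in $O(1)$ time.
\end{lemma}

\begin{proof}
Suppose that a claimer $q$ performs its \swcopy{} before any write to
\var{door}. Every call to \var{outcome} follows either that copy or a write to
\var{door}, so it follows the copy. It therefore finds $q$'s announcement, reads
\var{OPEN} and returns $q$. In every other execution, the announced object, if
there is one, never holds \var{OPEN}. Then all operations return $\bot$, and
each does so after some blocker has written \var{door}.
\end{proof}

\subsection{Renaming from Duels}

We need to give distinct small names to a small set of processes. The renaming
networks of~\cite{aacgg} do this with test-and-set objects, and duels work
equally well.

\begin{lemma}\label{lem:rename}
From $O(P\log^2P)$ duels, one can implement a one-shot operation \var{rename}
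that accesses $O(\log^2P)$ duels, such that if at most $m$ processes call it,
they obtain distinct names in $\{1,\dots,m\}$.
\end{lemma}

\begin{proof}
Take a sorting network with $P$ inputs and depth $O(\log^2P)$~\cite{batcher},
oriented so that it moves ones to the front. Put a duel at each comparator.
Process $p$ enters at input $p$ and takes the number of its output as its name.
At a comparator, it claims if it arrives on the first input and blocks if it
arrives on the second. A claimer takes the front output exactly when the outcome
is not $\bot$, and a blocker exactly when it is $\bot$.

By (D1) and induction on depth, each wire carries at most one process, so each
duel has at most one claimer. Extend the execution until all calls that have
begun are complete. By (D2) and (D3), the only visitor of a comparator takes its
front output. So if we label the used wires with one and the others with zero,
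we get a computation of the sorting network on an input with at most $m$ ones.
These ones end up among the first $m$ outputs.
\end{proof}

\section{Consensus from Duels}\label{sec:cons}

In this section we assume only registers and constant time duels. By adding
processes that never run, we may assume that $P=2^\ell$ with $\ell\ge1$. We use
the parameters
\[
k_t=P/2^t,\qquad h=2\ell+1,\qquad \delta=\frac1{8h},\qquad S=96h,\qquad
W=16S+14h .
\]

\subsection{Algorithm for Consensus}

The algorithm has rounds $t=0,\dots,\ell$. Round $t$ has $k_t$ duels, placed at
the leaves of a complete binary tree $B_t$. A process \emph{wins round $t$} if
it claims one of these duels and the outcome is its id. The decision will be the
input of the largest winner of the last round that has a winner. To find that
process, the leaves have to be \emph{inspected}. Inspecting a leaf means
blocking its duel and reporting the winner, if any, to a max register \var{best}
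that orders pairs (round, id) lexicographically.

\textbf{The tree.} Let $r_0$ be the root of $B_0$. For $t\ge1$, let $r_t$ be a
new node whose children are $r_{t-1}$ and the root of $B_t$. The whole tree has
fewer than $4P\le2^h$ nodes, and every path from $r_\ell$ to a leaf has at most
$h$ nodes. We write $v_0$ and $v_1$ for the children of $v$.

\textbf{Counts.} Each node has a min register \var{count}, which estimates how
many leaves below it still need inspection. To keep these registers fast, we
round their values. For an integer $x\ge0$, let $\up(x)$ be the least integer
that is at least $x$ and has the form $y2^e$, where $e\ge0$ and $y$ has at most
$\lceil\log_2(1/\delta)\rceil+1$ bits. Then $x\le\up(x)\le(1+\delta)x$. A leaf
starts with count $1$, and an internal node starts with $\up$ of the sum of its
children's counts. A node with $m$ leaves below it thus starts with at most
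$(1+\delta)^hm<1.2m$. Only $O(\ell^2)$ values can occur, so an operation on a
count takes $O(\log\ell)$ time.

\textbf{Walks.} A \emph{walk} descends to a leaf, inspects it, and refreshes the
counts on its way back. It is steered by a \emph{seed} $\theta\in[0,1)^{h-1}$,
which has one coordinate for each possible height of an internal node. A uniform
seed chooses each child in proportion to its count. In our algorithm the seeds
come from a fixed table.

\textbf{Rounds.} On entering round $t\ge1$, a process checks whether the count
of $r_{t-1}$ has fallen to $k_t$. If not, it obtains a leaf of $B_t$ by renaming
and claims it. If it wins, the earlier rounds no longer matter, and it
\emph{cuts} $r_{t-1}$ by setting that count to zero. In every case it then
performs $W$ walks from $r_t$. The code is in Figure~\ref{fig:cons}. Each round
has its own instance of \var{rename}. Line~\ref{l:halt} makes the algorithm well
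defined for every table. With the table that we choose, no process halts there.

\begin{figure}[t]
\begin{lstlisting}
propose(x) {
  input[pid] = x;
  for t = 0 to $\ell$ {
    if (t == 0 || $r_{t-1}$.count.read() > $k_t$) {@\label{l:test}@
      i = rename$_t$();
      if (i > $k_t$) halt;@\label{l:halt}@
      q = (leaf i of $B_t$).duel.claim();
      if (q == pid && t > 0) $r_{t-1}$.count.writeMin(0); }   // cut
    refresh($r_t$);@\label{l:refresh}@
    for j = 1 to W: walk($r_t$, seed[pid][t][j]); }
  <t, q> = best.read();@\label{l:best}@
  return input[q]; }
walk(v, $\theta$) {
  if (v is a leaf) {
    q = v.duel.block();
    if (q != $\bot$) best.writeMax(<t, q>), where v belongs to $B_t$;
    v.count.writeMin(0); }
  else {
    $a_0$ = $v_0$.count.read();  $a_1$ = $v_1$.count.read();
    if ($\theta$[height(v)] * ($a_0 + a_1$) < $a_0$) walk($v_0$, $\theta$);
    else walk($v_1$, $\theta$);
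    refresh(v); } }
refresh(v) {
  v.count.writeMin(up($v_0$.count.read() + $v_1$.count.read())); }
\end{lstlisting}
\caption{Consensus from duels, as executed by process \var{pid}.}
\label{fig:cons}
\end{figure}

\textbf{Time complexity.} A walk performs $O(h)$ operations on counts, one on a
duel, and at most one on \var{best}. This takes $O(\ell\log\ell)$ time. A round
has $O(\ell)$ walks and at most one call to \var{rename}, so \var{propose} takes
$O(\ell^3\log\ell)$ time.

\textbf{Space complexity.} The counts and \var{best} use $O(P\ell^2)$ registers.
There are $O(P\ell^3)$ duels, and each process claims $O(\ell^3)$ of them. The
table has $O(P\ell^3)$ coordinates. A coordinate is only ever compared with
fractions whose denominator is at most $3P$. Rounding it down to the nearest
such fraction changes no comparison, so it fits in $O(\log P)$ bits.

\subsection{Correctness Proof}

Call a process \emph{late in round $t$} if it completes all its walks of that
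round and the count of $r_t$ then still exceeds $k_t/2$. Most of the proof goes
into showing that few processes are late. We start with two facts that hold for
every table. The first is true because counts never increase and a refresh
writes at least the current sum of the children's counts.

\begin{observation}\label{obs:sum}
If an internal node has not been cut, its count is at least the sum of its
children's counts.
\end{observation}

\begin{claim}\label{clm:entry}
Whenever a process starts one of its walks of round $t$, the count of $r_t$ is
at most $3k_t$.
\end{claim}

\begin{proof}
For $t=0$ this holds initially. For $t\ge1$, consider the first process to reach
line~\ref{l:refresh} in round $t$. No walk of round $t$ or later has begun, so
no leaf of $B_t$ has been blocked. Either the process read at most $k_t$ on
line~\ref{l:test}, or it claimed a leaf of $B_t$. In the second case it won, by
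(D2) and (D3), and it cut $r_{t-1}$. So the count of $r_{t-1}$ is at most $k_t$
from then on. Every execution of line~\ref{l:refresh} in round $t$ therefore
writes at most $(1+\delta)(k_t+1.2k_t)\le3k_t$.
\end{proof}

Now fix $t$ and consider only the subtree rooted at $r_t$. We summarize its
state in a way that ignores whatever has been cut off.

\begin{definition}
A \emph{load} assigns an integer $w(v)\ge0$ to each node, with
$w(v)\ge w(v_0)+w(v_1)$ for every internal $v$. Its \emph{potential} is
$\Phi(w)=\sum_vw(v)$. In the \emph{load of a configuration}, $w(v)=0$ if a
proper ancestor of $v$ in the subtree has count zero, and otherwise $w(v)$ is
the count of $v$.
\end{definition}

By Observation~\ref{obs:sum}, the load of a configuration is a load. It never
increases at any node during an execution. We can picture a load as $w(r_t)$
tokens placed on nodes so that exactly $w(v)$ of them lie in the subtree of $v$.
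Each token is counted at no more than $h$ nodes, so $\Phi(w)\le h\,w(r_t)$.

The next claim says that a small load can evolve in only a few ways, however
many processes work on the tree.

\begin{claim}\label{clm:count}
There are at most $2^{(m+2h)u}$ sequences of loads $w_1\ge\dots\ge w_m$ with
$w_1(r_t)\le u$.
\end{claim}

\begin{proof}
Let $w\ge w'$ be loads. We turn the tokens of $w$ into those of $w'$ by
processing the nodes from the leaves up. At $v$, we move $w(v)-w'(v)$ tokens
from $v$ to its parent, or out of the tree if $v=r_t$. There are enough tokens
at $v$, because its subtree still holds $w(v)$ tokens, and at most $w'(v)$ of
them lie strictly below $v$.

Tokens therefore only move upward. A sequence of loads is determined by giving,
for each of $u$ tokens, a starting node and a nonincreasing sequence of $m$
depths in $\{-1,\dots,h-1\}$, where $-1$ means outside the tree. For one token
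there are at most $2^h\binom{m+h}{h}\le2^{m+2h}$ possibilities.
\end{proof}

Next we show that a walk can fit inside an interval of little progress only if
its seed is unlucky. The set of unlucky seeds must depend on the two ends of the
interval alone, and not on the schedule between them.

\begin{claim}\label{clm:unlucky}
Let $w\ge w'$ be loads with $u=w(r_t)>0$, and let $\Delta=\Phi(w)-\Phi(w')$.
There is a set of seeds $Z(w,w')$, of measure at most $2\Delta/u+\delta h$, with
the following property. If a walk from $r_t$ runs entirely between a
configuration with load $w$ and a configuration with load $w'$, then its seed is
in $Z(w,w')$.
\end{claim}

\begin{proof}
Given a seed, we trace a path from $r_t$. At an internal node $v$, let
$\theta_v$ be the coordinate for the height of $v$. The path moves to $v_0$ if
$\theta_vw(v)<w'(v_0)$, and to $v_1$ if $(1-\theta_v)w(v)\le w'(v_1)$. These
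conditions exclude each other, because $w'(v_0)+w'(v_1)\le w(v)$. The path stops
if neither holds or if it is at a leaf. By induction, every node $v\neq r_t$ on
the path has $w(v)\ge w'(v)>0$. Let $Z(w,w')$ be the set of seeds whose path
stops at an internal node $v$ with
\begin{equation}\label{eq:settled}
w'(v)\le(1+\delta)\bigl(w(v_0)+w(v_1)\bigr).
\end{equation}

A walk as in the claim follows the path of its seed. To see this, let $v$ be an
internal node of the path. Since $w(v)>0$, the counts of its children in the
first configuration are $w(v_0)$ and $w(v_1)$. So the walk reads values with
$w'(v_i)\le a_i\le w(v_i)$, and $a_0+a_1\le w(v)$. If the path moves to $v_0$,
then $\theta_v(a_0+a_1)<w'(v_0)\le a_0$. If it moves to $v_1$, then
$(1-\theta_v)(a_0+a_1)\le a_1$, which means $\theta_v(a_0+a_1)\ge a_0$. In both
cases the walk makes the same move.

The walk thus visits the last node $v$ of the path. If $v$ were a leaf, the walk
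would set its count to zero, contradicting $w'(v)>0$. So $v$ is internal. The
walk refreshes it, which gives~\eqref{eq:settled}.

It remains to bound the measure. By induction on depth, the path of a uniform
seed reaches $v$ with probability at most $w(v)/u$. So it stops at an internal
node $v$ with probability at most $(w(v)-w'(v_0)-w'(v_1))/u$. Put $d=w-w'$. If
$v$ satisfies~\eqref{eq:settled}, then
\begin{align*}
w(v)-w'(v_0)-w'(v_1)
&=d(v)+d(v_0)+d(v_1)+\bigl(w'(v)-w(v_0)-w(v_1)\bigr)\\
&\le d(v)+d(v_0)+d(v_1)+\delta w(v).
\end{align*}
The sum over all such $v$ is at most $2\Delta+\delta\Phi(w)\le2\Delta+\delta hu$.
\end{proof}

We can now choose the table.

\begin{lemma}\label{lem:late}
Choose all seeds independently and uniformly. With probability at least $1-1/P$,
the table is such that in every execution and every round $t$, at most $k_t/2$
processes are late.
\end{lemma}

\begin{proof}
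Fix $t$, and put $k=k_t$ and $g=\lfloor k/2\rfloor+1$. Suppose that $g$
processes are late in round $t$ of some execution. Consider the configurations
from just before the first of their walks in this round to just after the last.
By Claim~\ref{clm:entry} and the definition of lateness, they all satisfy
$k/2<w(r_t)\le3k$, and hence $0<\Phi(w)\le3kh$.

Divide these configurations into \emph{stages}. A stage starts at the first
configuration not yet covered, and continues as long as the potential has fallen
by at most $k/32$ since that start. The potential falls by more than $k/32$ from
the start of one stage to the start of the next, so there are at most $96h=S$
stages. Let $w_s$ and $w'_s$ be the first and last loads of stage $s$, and let
$Z_s=Z(w_s,w_s')$. By Claim~\ref{clm:unlucky}, $Z_s$ has measure at most
$1/8+1/8=1/4$. If there are fewer than $S$ stages, pad the list by repeating the
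final load.

Label a walk with $2s-1$ if it runs entirely within stage $s$, and with $2s$ if
it starts in stage $s$ and ends in a later one. For each of the $g$ processes,
its $W$ labels have three properties:
\begin{enumerate}
\item they form a nondecreasing sequence in $\{1,\dots,2S\}$;
\item at most $S$ of them are even;
\item if a walk has label $2s-1$, then its seed is in $Z_s$.
\end{enumerate}

We now forget the execution. Call a sequence of loads
$w_1\ge w_1'\ge\dots\ge w_S\ge w_S'$ a \emph{history} if all its values at $r_t$
lie in $(0,3k]$ and every $Z(w_s,w'_s)$ has measure at most $1/4$. Say that a
process \emph{fits} a history if its seeds for round $t$ have a labeling with
the three properties. We have shown that if $g$ processes can be late, then $g$
processes fit a common history. The latter is a property of the table alone.

There are at most $2^{W+2S}$ nondecreasing label sequences. So a fixed process
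fits a fixed history with probability at most $2^{W+2S}4^{-(W-S)}=2^{4S-W}$,
independently of the other processes. By Claim~\ref{clm:count} and $k<2g$, there
are at most $2^{(2S+2h)3k}\le2^{12(S+h)g}$ histories. The probability that some
$g$ processes fit a common history is therefore at most
\[
\bigl(P\cdot2^{12(S+h)}\cdot2^{4S-W}\bigr)^g=\bigl(P\,2^{-2h}\bigr)^g\le2^{-h}.
\]
Summing over the rounds gives at most $(\ell+1)2^{-h}\le1/P$.
\end{proof}

\begin{theorem}\label{thm:cons}
With a table as in Lemma~\ref{lem:late}, Figure~\ref{fig:cons} solves consensus.
\end{theorem}

\begin{proof}
A process that calls \var{rename} in round $t\ge1$ has read a count above
$k_t=k_{t-1}/2$ on line~\ref{l:test}, so it was late in round $t-1$. Hence at
most $k_t$ processes call \var{rename} in round $t$, and this also holds for
$t=0$. By Lemma~\ref{lem:rename}, nobody halts on line~\ref{l:halt}. Since
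$k_\ell=1$, nobody is late in round $\ell$. So the count of $r_\ell$ is zero
whenever a process reaches line~\ref{l:best}.

Extend the execution until every process that has started is finished. The first
\var{claim} on a leaf of $B_0$ to return does so before any walk begins, so
round $0$ has a winner. Let $t^*$ be the last round that has a winner, and let
$q^*$ be its largest winner. Only winners are reported to \var{best}, so it
never exceeds $(t^*,q^*)$.

A node $r_j$ is cut only by a winner of round $j+1$. So neither
$r_{t^*},\dots,r_\ell$ nor the nodes of $B_{t^*}$ are ever cut. By
Observation~\ref{obs:sum}, once $r_\ell$ has count zero, so does the leaf of
$B_{t^*}$ that $q^*$ claims. The walk that set this count to zero obtained the
outcome $q^*$, by (D1), and first wrote $(t^*,q^*)$ to \var{best}. Every process
therefore reads $(t^*,q^*)$ on line~\ref{l:best}. By (D2), $q^*$ has written its
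input by then, and every process returns that input.
\end{proof}

Together with Lemma~\ref{lem:duel} and the time and space bounds above, this
proves Result~\ref{res:upper}.

\subsection{Handling arbitrary readable types}

Let $\mathcal T$ be as in Result~\ref{res:types}, where $P\ge2$ is now
arbitrary. The following lemma is due to Ruppert~\cite{ruppert}. We include the
short proof.

\begin{lemma}\label{lem:teams}
There are $P$ \emph{roles}, divided into nonempty teams $A$ and $B$, and a
two-step protocol for each role, with the following property. If each role is
played by at most one process, then every player learns the team of the first
player to take a step.
\end{lemma}

\begin{proof}
Run the given consensus algorithm on binary inputs. By the usual valency
argument~\cite{herlihy}, it has a reachable configuration $C$ from which both
decisions are possible, but from which any one step determines the decision. Let
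$A$ be the processes whose step determines $0$, and let $B$ be the rest. Both
teams are nonempty. Steps on different objects commute, so any two processes on
different teams are about to access the same object. Hence all processes are
about to access one object $O$.

Initialize a new object to the state that $O$ has in $C$. Role $i$ applies the
operation that process $i$ is about to apply in $C$, receives a response $x$,
and then reads the state $y$. Suppose that role $i$ could obtain the same pair
$(x,y)$ after two sequences of distinct roles, one starting in $A$ and the other
in $B$. Schedule the same two sequences from $C$. The resulting configurations
agree on all objects and on the state of process $i$. Running alone, process $i$
decides the same value from both, which is a contradiction. So $(x,y)$
determines the first team.
\end{proof}

\textbf{Proof of Result~\ref{res:types}.} Assume by symmetry that $|A|\le|B|$.
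For any fixed set of at most $|B|$ processes, we get a constant time duel as
follows. Give these processes distinct roles in $B$, which they play in order to
block. To claim, a process writes its id to a register and then plays a fixed
role in $A$. An operation returns the contents of that register if $A$ was
first, and $\bot$ otherwise. Properties (D1)--(D3) follow from
Lemma~\ref{lem:teams}.

Now identify the $P$ processes with the $P$ roles. Each team has at most $|B|$
members, so it can solve consensus internally by Theorem~\ref{thm:cons}. Each
process writes its team's decision to a register for that team. It then plays
its own role in one more instance of Lemma~\ref{lem:teams}, and returns the
contents of the first team's register. That register was written before the
first step of this instance. \qed

\section{Lower Bound for Consensus}\label{sec:lower}

Suppose that an algorithm solves binary consensus from registers and \dest{}
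objects in time $T$. Put $K=2^{10T}$. We show that if $P\ge2K^T$, then two
\emph{simulators} can use the algorithm to reach agreement with registers alone.
That is impossible, so $P<2^{10T^2+1}$, which proves Result~\ref{res:lower}.

Each simulator runs a large group of processes. A simulator cannot tell whether
the other one has already performed its latest copies, so it has to avoid
reading their destinations. To make this possible, each simulator keeps only a
random $1/K$ fraction of its processes every time it copies.

\subsection{The Simulation}

A \emph{fetch} is a step that reads one base object, returns its value, and may
atomically store that value in a \dest{} object owned by the caller. We may
assume that every process runs exactly $T$ rounds, each consisting of a register
write followed by a fetch, and then decides. Indeed, a write to a \dest{} object
can be replaced by a write to a private register followed by a fetch, and every
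other step can be padded to a round with a dummy step.

Take disjoint groups $G_0$ and $G_1$ of $K^T$ processes each, and give input $i$
to $G_i$. Name the members of each group by the strings in $\{1,\dots,K\}^T$.
The simulation has two parameters $x_0\in G_0$ and $x_1\in G_1$, which both
simulators know. Let $G_i^r$ be the members of $G_i$ that agree with $x_i$ in
the first $r$ digits. Thus $G_i^0=G_i$ and $G_i^T=\{x_i\}$.

Simulator $i$ has one register and a set of \emph{live} processes, initially
$G_i$. In round $r=1,\dots,T$, it takes two steps.
\begin{itemize}
\item At step $\pub(i,r)$, it forms its \emph{write batch} $r$, which consists
of the round $r$ writes of its live processes. It publishes in its register all
the batches that it has formed so far.
\item At step $\look(i,r)$, it reads the other simulator's register. Let
$s(i,r)$ be the number of write batches that it finds, and put $s(i,0)=0$. It
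then forms its \emph{fetch batch} $r$, which consists of the round $r$ fetches,
with responses, of some live members of $G_i^r$. Only these processes stay live.
\end{itemize}
It remains to say which fetches are included and what they return.

\textbf{Known memory.} The write of process $p$ in write batch $r$ of simulator
$i$ carries the \emph{stamp} $(r+s(i,r-1),\,i,\,p)$. Stamps are ordered
lexicographically. Let $s=s(i,r)$. At $\look(i,r)$, simulator $i$ knows its own
earlier batches, and it knows the other simulator's write batches up to $s$ and
fetch batches up to $s-1$. In its \emph{known memory}, a register holds the
known write with the largest stamp, and a \dest{} object holds the last value
that a known fetch stored in it. Objects with no known modification hold their
initial values. If $s\ge1$, the \dest{} objects owned by members of $G_{1-i}^s$
are \emph{forbidden}. If $s=0$, nothing is forbidden.

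\textbf{Trial runs.} An \emph{epoch} of simulator $i$ is a maximal sequence of
consecutive rounds with the same value of $s(i,r)$. Suppose that an epoch starts
in round $a$, and let $L$ be the live set at $\look(i,a)$. The simulator
privately computes a \emph{trial run}, starting from its known memory and the
current states of $L$. The run begins with the round $a$ fetches of
$L\cap G_i^a$. For $r=a+1,\dots,T$, it continues with the round $r$ writes of
$L\cap G_i^{r-1}$ and then the round $r$ fetches of $L\cap G_i^r$. The trial run
pays no attention to which objects are forbidden.

The writes of a round are ordered by process name. To order its fetches, draw an
edge from one fetch to another if the first reads the object in which the second
stores. Each \dest{} object has one owner, so out-degrees are at most one. Every
subgraph then has a vertex of degree at most two, so the graph has a proper
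coloring with three colors. Choose one by a fixed rule, and order the fetches by
color and then by name.

\textbf{Tainted steps.} Within a trial run, a step \emph{depends} on the
previous step of the same process. A fetch also depends on the last earlier step
that modified the object it reads. The \emph{past} of a step consists of the
step and everything it depends on, directly or indirectly. A round has four
layers, namely the writes and the three colors. A step depends on at most two
steps, both in earlier layers. So every past contains fewer than $2^{4T}$ steps.

A step is \emph{tainted} if its past contains a fetch that reads a forbidden
object. For every round $r$ of the epoch, fetch batch $r$ consists of the
untainted round $r$ fetches of the trial run, with the same order and responses.
Write batch $r+1$ then consists of exactly the untainted round $r+1$ writes.

\subsection{Correctness Proof}

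We first show that the simulators only do things that the algorithm could do.

\begin{claim}\label{clm:legal}
For all $x_0,x_1$ and every schedule of the simulators, the steps in the batches
can be arranged into an execution of the algorithm in which each fetch has the
response that its batch records.
\end{claim}

\begin{proof}
The stamps in write batch $r$ of simulator $i$ exceed all stamps published
before $\look(i,r-1)$. For its own earlier batches this is clear. Let $j=1-i$,
and suppose that $\pub(j,s)$ precedes $\look(i,r-1)$. Then $s\le s(i,r-1)$ and
$s(j,s-1)\le r-1$, so $s+s(j,s-1)<r+s(i,r-1)$.

Place each write batch at its $\pub$ step, in stamp order, and each fetch batch
at its $\look$ step. Call a write \emph{stale} if it is preceded by a write to
the same register with a larger stamp. Move each stale write to just before the
first such write, which is not itself stale. By the previous paragraph, a write
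from batch $r>1$ of simulator $i$ stays after $\look(i,r-1)$. So the steps of
each process remain in order. Each stale write is overwritten before the next
fetch.

At $\look(i,r)$, each register therefore holds the published write with the
largest stamp, as it does in the known memory. Of the fetch batches placed
earlier, the only one that simulator $i$ may not know is batch $s(i,r)$ of the
other simulator. That batch stores only in forbidden objects. So at the first
look of an epoch, memory agrees with the start of the trial run on every object
that is not forbidden.

Between the first and last looks of the epoch, the other simulator publishes
nothing, and the writes that simulator $i$ publishes are not stale. The only
steps of the other group in this interval are stale writes and fetches that
store only in forbidden objects. The steps of $G_i$ are a prefix of the trial
run with the tainted steps deleted. An untainted fetch reads an object that is
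not forbidden. The last earlier modification of this object in the trial run, if
there is one, is untainted. It is therefore still present and still last. Hence
the fetch has the recorded response.
\end{proof}

Next we show that each simulator can carry one process all the way to a
decision.

\begin{claim}\label{clm:survive}
There is a choice of $x_0$ and $x_1$ such that both stay live throughout every
schedule.
\end{claim}

\begin{proof}
Choose $x_0$ and $x_1$ independently and uniformly. Fix a complete schedule. It
determines the numbers $s(i,r)$ and hence the epochs. Fix an epoch of simulator
$i$, with common value $s$. Process $x_i$ belongs to every $G_i^r$, so it can
cease to be live in this epoch only through a tainted step. This requires
$s\ge1$.

Condition on all digits of $x_0$ and $x_1$ except digit $s$ of $x_{1-i}$. This
determines the trial run of the epoch. Indeed, the first batch for which
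simulator $1-i$ needs the hidden digit is its fetch batch $s$, which is still
unpublished when the epoch starts. Before the epoch, simulator $i$ has used
forbidden sets only for values below $s$. By induction along the schedule,
nothing published before the first look of the epoch depends on the hidden
digit, and neither does any earlier batch of simulator $i$. The trial run is
computed from these and from $x_i$.

If $x_i$ is live when the epoch starts, the past of its last step in the trial
run contains all its steps in that run. This past reads fewer than $2^{4T}$
objects. Each of them has at most one owner, and so is forbidden for at most one
value of the hidden digit. Hence $x_i$ ceases to be live in this epoch with
probability less than $2^{4T}/K$.

There are at most $2^{4T}$ complete schedules, each with at most $2T$ epochs.
The probability of any failure is less than $2T\cdot2^{8T}/K<1$.
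\end{proof}

\textbf{Proof of Result~\ref{res:lower}.} Fix $x_0$ and $x_1$ as in
Claim~\ref{clm:survive}, and let simulator $i$ output the decision of $x_i$. By
Claim~\ref{clm:legal}, the two outputs are decisions in one execution, so they
are equal. If simulator $i$ runs alone, that execution contains only steps of
$G_i$, so the output is $i$. The simulators thus agree, in a wait-free manner,
on the index of a simulator that has taken a step. If they write down inputs
beforehand, this solves consensus for two processes with registers alone, which
is impossible~\cite{la,herlihy}. \qed

\section{LL/SC from Atomic Copy}\label{sec:llsc}

\subsection{Implementation of LL/SC}

We use the familiar arrangement of one consensus object for each
version~\cite{herlihy}. Object \var{C[$i$]} chooses the $i$th successful SC, and
register \var{val[$i$]} stores its value, with the initial value in
\var{val[0]}. A max register \var{ver}, initially $0$, holds the current
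version. The code is in Figure~\ref{fig:llsc}. We make no attempt to reuse
space.

\begin{figure}[ht]
\begin{lstlisting}
LL()  { i = ver.read(); return val[i]; }
VL()  { return ver.read() == i; }
SC(x) { <q, y> = C[i+1].propose(<pid, x>);
        val[i+1] = y;
        ver.writeMax(i+1);
        return q == pid; }
\end{lstlisting}
\caption{LL/SC from consensus, as executed by process \var{pid}. The local
variable \var{i} persists between operations.}
\label{fig:llsc}
\end{figure}

If $\log_2N\le P$, we implement \var{ver} as in~\cite{aac}. Otherwise, and also
when there is no limit $N$, each process writes to its own register, and a read
returns the largest value in these $P$ registers.

\subsection{Correctness Proof}

Version $i+1$ is written only after version $i$ has been read, so \var{ver}
increases by one at a time. In the second implementation of \var{ver}, a read
returns a number between the maximum at its start and the maximum at its end.
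The maximum equals that number at some moment during the read, and we linearize
the read there.

A process proposes to each consensus object at most once, because its next LL
sees a later version. Linearize LL and VL at their read of \var{ver}. Linearize
the SC chosen by \var{C[$i+1$]} at the moment when \var{ver} first equals $i+1$.
At that moment this SC has been invoked and has not returned, and
\var{val[$i+1$]} holds its value. Its LL read version $i$, so no SC has
succeeded in between. Linearize every other completed SC at its response. By
then \var{ver} exceeds the version that its LL read, so it is right to fail.
Thus \var{ver} always counts the successful SC operations, and LL and VL return
the correct values. With Result~\ref{res:upper}, this proves the first part of
Result~\ref{res:llsc}.

\subsection{Lower Bound for LL}

A perturbation argument keeps a register under control by pausing a process that
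is about to overwrite it. We add the observation that pausing the owner does the
same for a \dest{} object.

\begin{lemma}
Suppose that, for a one-bit LL/SC object, LL takes at most $R$ steps in every
execution with at most $N$ SC operations. Then $R\ge P-1$ or $2^{R+1}>N$.
\end{lemma}

\begin{proof}
Assume that $R\le P-2$ and $2^{R+1}\le N$, and fix a process $z$. We maintain an
execution $\alpha$ without steps of $z$, and a set of \emph{frozen} processes,
each of which is about to modify an object. Let $\lambda$ consist of the next
steps of those frozen processes that are about to write registers. Let
$o_1,\dots,o_m$, with $m\le R$, be the distinct objects that $z$ reads or copies
from when it runs LL alone after $\alpha\lambda$, in order of first such access.
The invariant is that the frozen processes are about to modify distinct objects
in this list. We call those objects \emph{marked}. The \emph{score} is the sum
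of $2^{-j}$ over all marked $o_j$. Initially $\alpha$ is empty and nobody is
frozen.

We show how to raise the score while invoking at most two more SC operations.
The score is a multiple of $2^{-R}$ in $[0,1)$, so doing this $2^R$ times is a
contradiction.

Let $b$ be the value that $z$ returns. Since $R\le P-2$, some process $q\ne z$
is not frozen. Run $q$ alone after $\alpha$. It finishes any pending operation,
performs LL and SC$(1-b)$, and repeats this pair once if the SC fails. Call
these steps $\gamma$. Every SC that is pending at the end of $\alpha$ had its LL
completed in $\alpha$. So once some SC succeeds after $\alpha$, none of the
pending ones can succeed later. It follows that one of the two new SC operations
succeeds, and that no SC succeeds after it. Hence an LL by $z$ after
$\alpha\gamma\lambda$ returns $1-b$.

The marked registers are overwritten in $\lambda$, and $q$ cannot modify a
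marked \dest{} object because its owner is frozen. So $\gamma$ must modify some
unmarked $o_j$, or $z$ would return $b$ again. Extend $\alpha$ by the part of
$\gamma$ before the first such step. Freeze $q$, and unfreeze the processes that
mark objects after $o_j$.

After the new $\alpha\lambda$, the objects $o_1,\dots,o_{j-1}$ have the same
values as before. So $z$ behaves as before until it first reads or copies from
$o_j$, and the new list still begins with $o_1,\dots,o_j$. The invariant holds.
The score has gained $2^{-j}$ and lost less than $2^{-j}$.
\end{proof}

This proves the second part of Result~\ref{res:llsc}.

\section{Conclusion and Discussion}

Single-writer copy is cheap to build from CAS, but the cost of going back
depends on the task. One agreement takes $(\log P)^{\Theta(1)}$ time, while a
long-lived LL/SC object takes $\Theta(P)$ time. The consensus algorithm needs
only races between one process and the rest, which is why it also applies to the
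readable types of Result~\ref{res:types}.

The main open problem is to close the gap between $\Omega(\sqrt{\log P})$ and
$O(\log^3P\log\log P)$. It would also be useful to have an explicit table of
seeds, and an algorithm whose time depends on the number of processes that
actually participate.

\begin{thebibliography}{99}\small

\bibitem{aacgg} D.~Alistarh, J.~Aspnes, K.~Censor-Hillel, S.~Gilbert, and
R.~Guerraoui. Tight bounds for asynchronous renaming. \emph{J. ACM}, 61(3), 2014.

\bibitem{abgg} D.~Alistarh, M.~A. Bender, S.~Gilbert, and R.~Guerraoui. How to
allocate tasks asynchronously. In \emph{FOCS}, pages 331--340, 2012.

\bibitem{aw} R.~J. Anderson and H.~Woll. Algorithms for the certified Write-All
problem. \emph{SIAM J. Comput.}, 26(5), 1997.

\bibitem{aac} J.~Aspnes, H.~Attiya, and K.~Censor-Hillel. Polylogarithmic
concurrent data structures from monotone circuits. \emph{J. ACM}, 59(1), 2012.

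\bibitem{acah} J.~Aspnes, K.~Censor-Hillel, H.~Attiya, and D.~Hendler. Lower
bounds for restricted-use objects. \emph{SIAM J. Comput.}, 45(3), 2016.

\bibitem{ac} H.~Attiya and K.~Censor. Tight bounds for asynchronous randomized
consensus. \emph{J. ACM}, 55(5), 2008.

\bibitem{batcher} K.~E. Batcher. Sorting networks and their applications. In
\emph{AFIPS Spring Joint Computer Conference}, 1968.

\bibitem{bw} G.~E. Blelloch and Y.~Wei. LL/SC and atomic copy: Constant time,
space efficient implementations using only pointer-width CAS. In \emph{DISC},
2020. arXiv:1911.09671.

\bibitem{bglr} E.~Borowsky, E.~Gafni, N.~Lynch, and S.~Rajsbaum. The BG
distributed simulation algorithm. \emph{Distributed Computing}, 14(3), 2001.

\bibitem{egsz} F.~Ellen, R.~Gelashvili, N.~Shavit, and L.~Zhu. A
complexity-based hierarchy for multiprocessor synchronization. In \emph{PODC},
2016. arXiv:1607.06139.

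\bibitem{herlihy} M.~Herlihy. Wait-free synchronization. \emph{ACM TOPLAS},
13(1), 1991.

\bibitem{hw} M.~Herlihy and J.~M. Wing. Linearizability: A correctness condition
for concurrent objects. \emph{ACM TOPLAS}, 12(3), 1990.

\bibitem{jayanti} P.~Jayanti. A time complexity lower bound for randomized
implementations of some shared objects. In \emph{PODC}, 1998.

\bibitem{jtt} P.~Jayanti, K.~Tan, and S.~Toueg. Time and space lower bounds for
nonblocking implementations. \emph{SIAM J. Comput.}, 30(2), 2000.

\bibitem{ks} P.~C. Kanellakis and A.~A. Shvartsman. Efficient parallel
algorithms can be made robust. \emph{Distributed Computing}, 5(4), 1992.

\bibitem{kw} P.~Khanchandani and R.~Wattenhofer. Reducing compare-and-swap to
consensus number one primitives. arXiv:1802.03844, 2018.

\bibitem{la} M.~C. Loui and H.~H. Abu-Amara. Memory requirements for agreement
among unreliable asynchronous processes. \emph{Advances in Computing Research},
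4, 1987.

\bibitem{ruppert} E.~Ruppert. Determining consensus numbers. \emph{SIAM J.
Comput.}, 30(4), 2000.

\bibitem{va} P.~M.~B. Vit\'anyi and B.~Awerbuch. Atomic shared register access
by asynchronous hardware. In \emph{FOCS}, 1986.

\end{thebibliography}

\end{document}
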